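\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\textbf{A Resolution Limit for Lipschitz Marginal Treatment Effects With Discrete Instruments and Misreported Treatment}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how tightly a marginal treatment effect ($MTE$) can be bounded in the worst case. The marginal treatment responses are $b$-Lipschitz, a fraction $\alpha$ of the population misreports treatment, and the reported propensity scores of a discrete instrument have gaps of at most $h$. Consider a point well inside the range of the instrument and an effect $s$ that is not too close to zero or to its logical limits. The largest possible distance between two observationally equivalent values of the $MTE$ with midpoint $s$ is exactly $\sqrt{4b^2h^2+8b^2\alpha^2+8b\alpha|s|}$. The terms due to misreporting remain with a continuous instrument of full support. Under slightly stronger conditions, the bounds of Acerenza (2024), although not sharp, come within $2b\alpha$ of this limit. In contrast, integrating pointwise bounds can overstate the uncertainty about an average effect by an unbounded factor.
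\end{abstract}

\section{Introduction}

This paper provides an exact limit on what can be learned about the $MTE$ when the treatment is misreported. Acerenza (2024) bounds $MTE(v^*)$ using a discrete instrument, a misreporting probability $\alpha$ and a Lipschitz constant $b$ for the marginal treatment responses. His bounds use only conditional means and compare two values of the instrument at a time, and he points out that they are not sharp. A researcher who finds them wide would like to know whether a better method or a richer instrument would help.

Suppose the reported propensity scores extend far enough on both sides of $v^*$, with gaps of at most $h$. Define
\begin{equation}\label{W}
W_h(s)=\sqrt{4b^2h^2+8b^2\alpha^2+8b\alpha\max\{|s|,\;b(h+2\alpha)\}}.
\end{equation}
Theorem \ref{T1} shows that two values of $MTE(v^*)$ with midpoint $s$ that fit the same data differ by at most $W_h(s)$. Theorem \ref{T2} constructs two models with a binary outcome that fit the same data and differ by exactly $W_h(s)$. The construction applies when $|s|\ge b(2h+3\alpha)$, both values lie in $[-1,1]$, and $v^*$ is far enough from $0$ and $1$. Neither result is asymptotic.

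The leading term in $\alpha$ is a square root, so a little misreporting is costly. With $b=0.5$ and one percent of misreporting, effects of $-0.22$ and $-0.32$ at $v^*=1/2$ can be indistinguishable even with a continuous instrument of full support.

The limit also shows how far the existing bounds can be improved. For intervals that do not cross zero, Theorem \ref{T3} shows that Acerenza's bounds are within $2b\alpha$ of it. Moreover, his bounds with one well-placed binary instrument come within $2b\alpha$ of the best guarantee available from any method and any instrument.

These statements concern the worst case. Proposition \ref{P1} shows that the square root also appears for ordinary data with a nonzero effect and some slack in the Lipschitz constant. Proposition \ref{P2} shows that it disappears on averaging. With a binary outcome, the integral of the $MTE$ over an interval inside the range of the instrument is determined up to $O(\alpha+h^2)$.

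\subsection*{Related literature}

\textit{Treatment effects with a misreported endogenous treatment}

\noindent Ura (2018) derives sharp bounds on the local average treatment effect ($LATE$) with a binary instrument. He traces the loss of identification to the unknown share of compliers, and our constructions use this mechanism locally. Tommasi and Zhang (2024) consider multi-valued instruments. Ban, K\'edagni and Acerenza (2026) study the misreporting model used here and derive the restrictions on the propensity score from which we start. They obtain sharp $LATE$ bounds for a binary instrument and bounds on the $MTE$ for a continuous one, and they leave open the sharpness of their multi-valued $LATE$ bounds. Possebom (2021) bounds the $MTE$ by restricting the derivatives of the true and reported propensity scores. The closest paper is Acerenza (2024), which adapts the smoothness restrictions of Kim et al.\ (2018). We are not aware of an earlier result giving the worst-case width of the identified set in his model.

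\medskip
\noindent\textit{Marginal treatment effects with discrete instruments}

\noindent With a correctly reported treatment, Brinch, Mogstad and Wiswall (2017) obtain point identification from functional form. Mogstad, Santos and Torgovitsky (2018) compute bounds by linear programming, and Marx (2024) derives sharp bounds from outcome distributions. These approaches use a known propensity score. Here two models that fit the same data may have different propensity scores.

\medskip
\noindent\textit{Optimal recovery and contamination}

\noindent Measuring a problem by its hardest pair of alternatives is the approach of optimal recovery (Micchelli and Rivlin, 1977; Donoho, 1994). For $\alpha=0$, formula \eqref{W} reduces to $2bh$, which is the familiar sawtooth calculation of that literature. The square root has a precedent in Liu and Gao (2018), who show that contaminating a fraction $\epsilon$ of a sample limits pointwise estimation of a Lipschitz density to order $\sqrt{\epsilon}$. Misreporting acts differently, by distorting the axis on which the $MTE$ is plotted, and we determine its cost exactly.

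\subsection*{Outline of the paper}

Section \ref{S2} sets up the model. Section \ref{S3} derives the limit and compares it with the existing bounds. Section \ref{S4} evaluates it for food stamps, and Section \ref{S5} concludes. The appendix proves the two propositions.

\section{Analytical Framework}\label{S2}

We use the selection model of Heckman and Vytlacil (2005) with misreporting, as in Acerenza (2024):
\[
Y=Y_1D+Y_0(1-D),\qquad D=1\{V\le p(Z)\},\qquad D^*=D(1-\varepsilon)+(1-D)\varepsilon .
\]
Only $(Y,D^*,Z)$ is observed. The instrument takes values $z_0,\dots,z_K$, and $\varepsilon\in\{0,1\}$ indicates misreporting. Write $m_d(v)=E[Y_d\mid V=v]$, $\tau(v)=MTE(v)=m_1(v)-m_0(v)$, and
\[
p_k=p(z_k),\qquad q_k=P(D^*=1\mid Z=z_k),\qquad \mu_k=E[Y\mid Z=z_k].
\]
We call the $p_k$ thresholds and the $q_k$ reported scores.

\begin{assumption}[Instrument]\label{A1}
$Z$ is independent of $(Y_d,V,\varepsilon)$ for $d=0,1$, $V$ is uniform on $[0,1]$, and $0<p_0<\dots<p_K<1$.
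\end{assumption}

\begin{assumption}[Smoothness]\label{A2}
$m_0$ and $m_1$ are $b$-Lipschitz for a known $b>0$.
\end{assumption}

\begin{assumption}[Misreporting]\label{A3}
$P(\varepsilon=1)\le\alpha$ for a known $\alpha$.
\end{assumption}

A \emph{structure} is a distribution of the latent variables, together with thresholds, that satisfies these assumptions. The identified set $\Theta$ collects the values of $\tau(v^*)$ over all structures that generate the observed distribution of $(Y,D^*,Z)$. Acerenza mainly takes $P(\varepsilon=1)=\alpha$. Section \ref{S3} holds under either reading, because its upper bounds use only the inequality and its example satisfies the equality.

The next assumption involves only observed quantities.

\begin{assumption}[Coverage]\label{A4}
For given $h,R>0$, we have $q_{k+1}-q_k\le h$ for every $k$, $q_0\le v^*-R-\alpha$ and $q_K\ge v^*+R+\alpha$.
\end{assumption}

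\noindent\textbf{Object of interest:} Let $\mathcal B$ be a rule that maps the observed distribution to a set containing $\Theta$. Its \emph{resolution} $\omega_{\mathcal B}(s)$ is the supremum of the lengths of intervals centered at $s$ and contained in the convex hull of $\mathcal B$. The supremum runs over all observed distributions compatible with Assumptions \ref{A1}--\ref{A4}. No valid rule has resolution below $\omega_\Theta(s)$.

\subsection*{What the data reveal}

In any structure,
\begin{equation}\label{mean}
\mu_k-\mu_j=\int_{p_j}^{p_k}\tau(v)\,dv .
\end{equation}
Also $q_k=P(\varepsilon=0,V\le p_k)+P(\varepsilon=1,V>p_k)$, so that $p_k-q_k=2P(\varepsilon=1,V\le p_k)-P(\varepsilon=1)$. Hence
\begin{equation}\label{mono}
p_k-q_k\ \text{ is nondecreasing in $k$ and lies in }[-\alpha,\alpha].
\end{equation}

Our examples are built from three functions $m_0,m_1,a$ with values in $[0,1]$. Let $U$ and $U'$ be uniform, with $U,U',V,Z$ mutually independent, and set $Y_d=1\{U\le m_d(V)\}$ and $\varepsilon=1\{U'\le a(V)\}$. At an instrument value with threshold $p$, the distribution of the binary pair $(Y,D^*)$ is determined by the means of $D^*$, $Y$ and $Y(2D^*-1)$. These are
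\begin{equation}\label{obs}
\begin{gathered}
q(p)=\int_0^1a+\int_0^p(1-2a),\qquad \mu(p)=\int_0^pm_1+\int_p^1m_0,\\
\nu(p)=\int_0^p(1-2a)m_1-\int_p^1(1-2a)m_0 .
\end{gathered}
\end{equation}

\section{Identification results}\label{S3}

The derivations use two normalizations. We divide effects by $2b$, so that $\tau$ is $1$-Lipschitz. We also measure $v$, $p_k$ and $q_k$ from $v^*$, so that the point of interest is $0$. Formula \eqref{W} becomes
\begin{equation}\label{Wn}
W_h(s)^2=h^2+2\alpha^2+2\alpha\max\{2|s|,\,h+2\alpha\},
\end{equation}
and in particular $W_h(s)\ge h+\alpha$. Theorems, corollaries and remarks are stated in the original units.

\subsection*{How wide the identified set can be}

Suppose $[s-r,s+r]$ lies in the convex hull of $\Theta$, with $r\le R$. We show that $2r\le W_h(s)$, and we may assume $2r>h+\alpha$.

\medskip
\noindent\textit{Step 1: an inequality for each pair of instrument values.}
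Two structures generate the data and have $\tau_+(0)\ge s+r$ and $\tau_-(0)\le s-r$. Call their thresholds $x_k$ and $y_k$, respectively. Smoothness gives $\tau_+(v)\ge s+(r-|v|)$ and $\tau_-(v)\le s-(r-|v|)$. Let
\[
G(v)=\int_0^v(r-|u|)\,du=rv-\tfrac12v|v| .
\]
Applying \eqref{mean} to both structures, for $j\le k$,
\[
s(x_k-x_j)+G(x_k)-G(x_j)\ \le\ \mu_k-\mu_j\ \le\ s(y_k-y_j)-G(y_k)+G(y_j).
\]
For all $v$ we have $2G(v)\ge r^2-(v-r)^2$ and $-2G(v)\ge r^2-(v+r)^2$. Put $c_k=(x_k+y_k)/2$, $e_k=(y_k-x_k)/2$ and $\eta=e_k-e_j$. Then
\begin{equation}\label{key}
2r^2\le(c_k-r)^2+(c_j+r)^2+e_k^2+e_j^2+2s\eta .
\end{equation}
By \eqref{mono}, the sequences $f_k=x_k-q_k$ and $g_k=y_k-q_k$ are nondecreasing and lie in $[-\alpha,\alpha]$. Hence $|e_k|\le\alpha$. Also $|\eta|\le\alpha$, since $2\eta=(g_k-g_j)-(f_k-f_j)$ is a difference of two numbers in $[0,2\alpha]$.

\medskip
\noindent\textit{Step 2: choosing the pair.}
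We want $c_j$ near $-r$ and $c_k$ near $r$. Misreporting can open gaps in the sequence $c$, but misreporting spent on these gaps is not available to enlarge $s\eta$. The following choice keeps track of this trade-off.

Let $\lambda$ be the point of $[-1,1]$ nearest to $2s/(h+2\alpha)$, and put
\[
A_k=\tfrac{1+\lambda}2g_k+\tfrac{1-\lambda}2f_k,\qquad B_k=\tfrac{1-\lambda}2g_k+\tfrac{1+\lambda}2f_k .
\]
Both sequences are nondecreasing and lie in $[-\alpha,\alpha]$. They satisfy $A_k-B_k=2\lambda e_k$ and $c_k=q_k+(A_k+B_k)/2$. Writing $\Delta A_i=A_{i+1}-A_i$ and $\Delta B_i=B_{i+1}-B_i$, we get
\begin{equation}\label{gap}
c_{i+1}-c_i\le\tfrac12(h+\Delta A_i)+\tfrac12(h+\Delta B_i).
\end{equation}
We claim that there are $j\le k$ and $\delta_+,\delta_-\in[0,2\alpha]$ such that
\begin{gather}
|c_k-r|\le\tfrac12(h+\delta_+),\qquad |c_j+r|\le\tfrac12(h+\delta_-),\label{near}\\
\delta_++\delta_-\le[2\alpha-(A_k-A_j)]+(B_k-B_j)=2(\alpha-\lambda\eta).\label{budget}
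\end{gather}
The sequence $c$ is increasing, and Assumption \ref{A4} gives $c_0\le-r$ and $c_K\ge r$. So there are $l\le i$ with $-r\in[c_l,c_{l+1}]$ and $r\in[c_i,c_{i+1}]$.

Suppose first that $l<i$, and choose as follows.
\begin{itemize}
\item If $r-c_i\le(h+\Delta A_i)/2$, take $k=i$ and $\delta_+=\Delta A_i$. Otherwise take $k=i+1$ and $\delta_+=\Delta B_i$.
\item If $c_{l+1}+r\le(h+\Delta A_l)/2$, take $j=l+1$ and $\delta_-=\Delta A_l$. Otherwise take $j=l$ and $\delta_-=\Delta B_l$.
\end{itemize}
Then $j\le k$, and \eqref{near} follows from \eqref{gap}. The chosen increments of $A$ occur before $j$ or after $k$, so they sum to at most $2\alpha-(A_k-A_j)$. The chosen increments of $B$ occur between $j$ and $k$, so they sum to at most $B_k-B_j$. This proves \eqref{budget}.

If $l=i$, take $j=i$, $k=i+1$, $\delta_+=2(c_k-r)$ and $\delta_-=2(-r-c_j)$. Then \eqref{near} holds. By \eqref{gap} and $2r>h+\alpha$, we have $\delta_++\delta_-\le\Delta A_i+\Delta B_i-2\alpha\le\Delta B_i$, which gives \eqref{budget} and $\delta_\pm\le2\alpha$.

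\medskip
\noindent\textit{Step 3: adding up.}
For $\delta\in[0,2\alpha]$ we have $(h+\delta)^2/4\le h^2/4+\delta(h+\alpha)/2$. Thus \eqref{near} and \eqref{budget} give
\[
(c_k-r)^2+(c_j+r)^2\le\tfrac12h^2+(h+\alpha)(\alpha-\lambda\eta).
\]
For fixed $\eta$, convexity shows that $e_j^2+e_k^2$ is largest when one of the two numbers is $\pm\alpha$. Since $|\eta|\le\alpha$,
\[
e_j^2+e_k^2\le\alpha^2+(\alpha-|\eta|)^2\le\alpha^2+\alpha(\alpha-\lambda\eta).
\]
Substituting into \eqref{key},
\[
2r^2\le\tfrac12h^2+\alpha^2+\alpha(h+2\alpha)+\eta\,[2s-\lambda(h+2\alpha)].
\]
The last bracket has absolute value $\max\{2|s|-h-2\alpha,0\}$. Using $|\eta|\le\alpha$ once more gives $4r^2\le W_h(s)^2$. We have proved the following.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A4}, every interval in the convex hull of $\Theta$ with midpoint $s$ and length $w\le4bR$ satisfies $w\le W_h(s)$. In particular, $\omega_\Theta(s)\le W_h(s)$ whenever $W_h(s)<4bR$.
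\end{theorem}

The last statement follows by shrinking any longer interval about its midpoint to length $4bR$.

\subsection*{Two structures that attain the bound}

Fix $\alpha>0$, $h\ge0$ and $s$. In the original units, put $r=W_h(s)/(4b)$ and suppose that
\begin{equation}\label{C}
2b(h+2\alpha)\le W_h(s)\le2\min\{|s|,1-|s|\},\qquad r+\tfrac h2\le v^*\le1-3r-\tfrac h2 .
\end{equation}
Replacing $Y_d$ by $1-Y_d$ reverses the sign of the effect, so we take $s>0$. After normalization, $V$ ranges over $J=[-v^*,1-v^*]$, and \eqref{Wn} and \eqref{C} give
\begin{equation}\label{Cn}
h+2\alpha\le2r\le2s,\qquad 4r^2=h^2+2\alpha^2+4\alpha s .
\end{equation}
The idea is that misreporting near $v^*$ hides some of the people whom the instrument moves. A small effect on many people then looks like a large effect on few. A mirror image of this device, placed further to the right, restores all population totals.

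\medskip
\noindent\textit{Step 1: the effects.}
Let $v_0=-r+h/2$ and $v_1=3r-h/2$. The reflection $\sigma(v)=2r-v$ exchanges these points. Define $\zeta(v)=r-|v|$ on $[v_0,r]$, and extend it to $[v_0,v_1]$ by $\zeta(\sigma(v))=-\zeta(v)$. The formula $\zeta(v)=r-|v|$ then holds on all of $[v_0,2r]$, and $\zeta(v_0)=-\zeta(v_1)=h/2$.

If $h=0$, put $\zeta=0$ on the rest of $J$. If $h>0$, each of the two remaining pieces of $J$ has length at least $h$ by \eqref{C}. Cut each piece into cells of length $h$, except for an outermost cell with length in $[h,2h)$. Continue $\zeta$ linearly on the cells, with values alternating between $h/2$ and $-h/2$ at their endpoints.

In both cases $\zeta$ is $1$-Lipschitz and $|\zeta|\le r$. Its integral over $[v_0,v_1]$ and over each cell is zero. Put
\[
\tau_\pm=s\pm\zeta,\qquad M_\pm(v)=\int_{v_0}^v\tau_\pm .
\]
Each $\tau_\pm$ is nonnegative and vanishes at no more than one point, so $M_\pm$ is strictly increasing. On $[v_0,v_1]$ we have $\tau_+\circ\sigma=\tau_-$.

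\medskip
\noindent\textit{Step 2: the misreporting.}
Let $\xi=r-\alpha-h/2$, so that $0\le\xi$ and $\xi+2\alpha\le2r$. Consider $H(x)=M_+(x)-M_-(x+2\alpha)$ on $[v_0,\xi]$. By \eqref{Cn},
\[
H(\xi)=-2\alpha s+G(\xi)+G(\xi+2\alpha)-2G(v_0)=-2\alpha s+2r^2-\alpha^2-\tfrac12h^2=0 .
\]
Moreover $H'(x)=2r-|x|-|x+2\alpha|=2r-2\max\{|x+\alpha|,\alpha\}\ge0$, so $H\le0$. Since $\zeta\ge0$ on $[v_0,\xi]$, it follows that
\[
M_-(x)\le M_+(x)\le M_-(x+2\alpha)\qquad\text{for }x\in[v_0,\xi].
\]
Hence $\psi=M_+^{-1}\circ M_-$ maps $[v_0,\xi+2\alpha]$ onto $[v_0,\xi]$, and $x=\psi(y)$ satisfies $x\le y\le x+2\alpha$. For such a pair, $|x|+|y|=\max\{|x+y|,\,y-x\}\le2r$, which says that $\tau_-(y)\le\tau_+(x)$. As $\tau_+(x)\ge s>0$, the function $\psi$ is continuously differentiable, with
\[
\psi'(y)=\tau_-(y)/\tau_+(\psi(y))\in[0,1].
\]
Define $a_-=(1-\psi')/2$ on $[v_0,\xi+2\alpha]$ and $a_-=0$ elsewhere. Let $a_+=a_-\circ\sigma$, which vanishes outside $[\xi+h,v_1]$. Both functions take values in $[0,1/2]$, and both have integral
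\[
\tfrac12[(\xi+2\alpha-v_0)-(\xi-v_0)]=\alpha .
\]
The two structures are built as in Section \ref{S2} from
\[
m_1=\tfrac12+b\tau_\pm,\qquad m_0=\tfrac12-b\tau_\pm,\qquad a=a_\pm .
\]
These responses are $b$-Lipschitz, and they lie in $[0,1]$ by \eqref{C}. The normalized effects at the point of interest are $s\pm r$.

\medskip
\noindent\textit{Step 3: observational equivalence.}
Let $Q_\pm(v)=\int_{v_0}^v(1-2a_\pm)$. With the threshold $p$ measured from $v^*$, formulas \eqref{obs} give the following means, in the original units:
\begin{align*}
E[D^*\mid p]&=\alpha+v^*+v_0+Q_\pm(p),\\
E[Y\mid p]&=\tfrac12-b\int_J\tau_\pm+2b\int_{-v^*}^{v_0}\tau_\pm+2bM_\pm(p),\\
E[Y(2D^*-1)\mid p]&=E[D^*\mid p]-\tfrac12+b\int_J\tau_\pm-2b\int_Ja_\pm\tau_\pm .
\end{align*}
Each integral displayed is the same in the two structures. For the integrals of $\tau_\pm$ this holds because $\zeta$ integrates to zero, and for $\int a_\pm\tau_\pm$ it holds by reflection. Thus threshold $x$ in the structure $+$ and threshold $y$ in the structure $-$ give the same distribution of $(Y,D^*)$ whenever
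\[
Q_+(x)=Q_-(y)\quad\text{and}\quad M_+(x)=M_-(y).
\]
Three families of pairs $(x,y)$ satisfy these equations.
\begin{enumerate}
\item The pairs $(v,v)$, where $v$ is an endpoint of a cell. If $h=0$, any $v$ outside $(v_0,v_1)$ will do. This uses $\int a_+=\int a_-$ and the zero integrals of $\zeta$.
\item The pairs $(\psi(y),y)$ for $y\in[v_0,\xi+2\alpha]$. The second equation defines $\psi$, and $Q_-(y)=\psi(y)-v_0=Q_+(\psi(y))$.
\item The pairs $(\sigma(y),\sigma(\psi(y)))$ for the same $y$. Indeed $M_\pm(\sigma(v))=M_\pm(v_1)-M_\mp(v)$ and $M_+(v_1)=M_-(v_1)$, and the same identities hold for $Q_\pm$.
\end{enumerate}
The second family runs continuously from $(v_0,v_0)$ to $(\xi,\xi+2\alpha)$. The third runs continuously from $(\xi+h,\xi+2\alpha+h)$ to $(v_1,v_1)$. Between them the reported score rises by exactly $h$.

If $h=0$, the three families form the graph of an increasing homeomorphism of $J$. If $h>0$, keep the pairs of the first family that are interior to $J$. Add finitely many pairs from the other two families, including their endpoints, so that consecutive reported scores differ by at most $h$. The selected pairs increase strictly in both coordinates. Assign one instrument value to each pair, and give $Z$ the same distribution in both structures. The lowest reported score is below $\alpha+2h$ and the highest is above $1-\alpha-2h$. This establishes the next theorem.

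\begin{theorem}\label{T2}
Let $\alpha>0$, $h\ge0$, and suppose \eqref{C} holds. There are two latent distributions with a binary outcome, $b$-Lipschitz responses, $P(\varepsilon=1)=\alpha$ and
\[
MTE(v^*)=s\pm\tfrac12W_h(s),
\]
that have the following properties.
\begin{enumerate}
\item If $h>0$, they generate the same distribution of $(Y,D^*,Z)$ for a discrete instrument that satisfies Assumption \ref{A1}. It satisfies Assumption \ref{A4} for every positive $R\le\min\{v^*,1-v^*\}-2h-2\alpha$.
\item If $h=0$, take any instrument, discrete or continuous, and any propensity score for one of the two. There is a propensity score for the other, with the same ordering, that generates the same distribution of $(Y,D^*,Z)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The requirement $2b(h+2\alpha)\le W_h(s)\le2|s|$ holds whenever $|s|\ge b(2h+3\alpha)$. Indeed, $u=|s|/b\ge2h+3\alpha$ implies $(h+2\alpha)^2\le h^2+2\alpha^2+2\alpha u\le u^2$.
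\end{remark}

\begin{remark}
Several common additional assumptions do not lower the limit. In both structures, misreporting is independent of $(Y_0,Y_1)$ given $V$, and $Y_1-Y_0$ has the weak sign of $s$ for everyone. If $W_h(s)<2|s|$, then $a_\pm<1/2$, so most people report truthfully at every value of $V$. More data do not help either. A confidence interval with coverage $1-\gamma$ under both structures has length at least $W_h(s)$ with probability at least $1-2\gamma$, at every sample size.
\end{remark}

\begin{remark}
The two theorems locate the size at which the sign of an effect must be identified. Let $h\le\alpha$ and $T=2b(\alpha+\sqrt{3\alpha^2+h^2})<4bR$. Then $T\ge2b(h+2\alpha)$, $W_h(T/2)=T$, and $W_h(w/2)<w$ for $w>T$. By Theorem \ref{T1}, if $|MTE(v^*)|>T$, the convex hull of $\Theta$ excludes zero. By Theorem \ref{T2}, when its conditions hold at $s=T/2$, an effect equal to $T$ can be indistinguishable from no effect. As $h\to0$, the threshold tends to $2(1+\sqrt3)\,b\alpha$.
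\end{remark}

\subsection*{How far the existing bounds can be improved}

Let $\mathcal A$ be the set of $\theta$ such that, for each $j<k$, some $\Delta\in[q_k-q_j,\;q_k-q_j+2\alpha]$ satisfies
\begin{equation}\label{Ac}
|\mu_k-\mu_j-\theta\Delta|\le I_{jk}=2b\int_{q_j-\alpha}^{q_k+\alpha}|v-v^*|\,dv .
\end{equation}
By \eqref{mean} and \eqref{mono}, $\mathcal A$ contains $\Theta$. These are the inequalities from which Acerenza (2024) derives his Theorem 1 and its multi-valued extension.\footnote{He further truncates the ranges of $p_k$ and $\Delta$. This can only shrink the set, and it has no effect when the reported scores lie in $[\alpha,1-\alpha]$. When the sign of the $MTE$ is undetermined, the arXiv statement of his theorem divides by the upper bound on $\Delta$, although the inequalities only justify dividing by the lower bound. We therefore work with the inequalities.}

Return to the normalized units. Suppose $[s-r,s+r]$ lies in the convex hull of $\mathcal A$ and $r\le|s|$. By symmetry take $s\ge0$. For a pair $j<k$ with $d=q_k-q_j\ge0$, \eqref{Ac} gives
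\[
(s+r)d\le\mu_k-\mu_j+I_{jk},\qquad (s-r)(d+2\alpha)\ge\mu_k-\mu_j-I_{jk}.
\]
Put $X_+=q_k+\alpha$, $X_-=\alpha-q_j$ and $w=2r$. Then $2I_{jk}\le X_+^2+X_-^2$, and subtracting the two inequalities gives
\begin{equation}\label{pair}
w(X_++X_--\alpha)\le2\alpha s+X_+^2+X_-^2 .
\end{equation}

First let Assumption \ref{A4} hold and $r\le R$. If $w\le h+2\alpha$, then $w\le W_h(s)+\alpha$ because $W_h(s)\ge h+\alpha$. Otherwise, let $j$ be the first index with $q_j\ge-r+\alpha-h/2$, and let $k$ be the first index with $q_k\ge r-\alpha-h/2$. Then $|X_\pm-r|\le h/2$ and $q_j<0<q_k$, and $j<k$. Completing the squares in \eqref{pair} gives $w^2\le2\alpha w+4\alpha s+h^2$, so
\[
w\le\alpha+\sqrt{h^2+\alpha^2+4\alpha s}\le W_h(s)+\alpha .
\]

Next fix $\bar s>0$, and let $\bar w=\alpha+\sqrt{\alpha^2+4\alpha\bar s}$. Consider a binary instrument with $X_+=X_-=\bar w/2$. For $s\le\bar s$, inequality \eqref{pair} gives
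\[
w(\bar w-\alpha)\le2\alpha\bar s+\tfrac12\bar w^2=\bar w(\bar w-\alpha),
\]
so $w\le\bar w$. In the original units, these two conclusions read as follows.

\begin{theorem}\label{T3}
Consider an interval in the convex hull of $\mathcal A$ with midpoint $s$ and length $w\le2|s|$.
\begin{enumerate}
\item If Assumption \ref{A4} holds and $w\le4bR$, then $w\le W_h(s)+2b\alpha$.
\item Let $\alpha,\bar s>0$ and $\bar w=2b\alpha+\sqrt{4b^2\alpha^2+8b\alpha\bar s}$. If the instrument is binary with reported scores $v^*\pm(\bar w/(4b)-\alpha)$, and $|s|\le\bar s$, then $w\le\bar w\le W_0(\bar s)+2b\alpha$.
\end{enumerate}
\end{theorem}

Combining the three theorems, and shrinking intervals as before, gives the main result.

\begin{corollary}\label{Cor}
Let $\alpha,h>0$. Suppose \eqref{C} holds and $W_h(s)/(4b)<R\le\min\{v^*,1-v^*\}-2h-2\alpha$. Then
\[
\omega_\Theta(s)=\sqrt{4b^2h^2+8b^2\alpha^2+8b\alpha|s|}.
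\]
If in addition $W_h(s)+2b\alpha<\min\{4bR,\,2|s|\}$, then
\[
\omega_\Theta(s)\le\omega_{\mathcal A}(s)\le\omega_\Theta(s)+2b\alpha .
\]
\end{corollary}

\begin{remark}
Under these conditions $\omega_{\mathcal A}(s)/\omega_\Theta(s)\le1+\sqrt{b\alpha/(2|s|)}$. As $\alpha\to0$, Acerenza's bounds therefore have the best possible worst-case rate and leading constant. Sharp bounds may still be much shorter for a particular observed distribution.
\end{remark}

\section{Application: what any instrument could guarantee about SNAP}\label{S4}

Acerenza (2024) studies the effect of the Supplemental Nutrition Assistance Program (SNAP) on food insecurity, using the data of Kreider et al.\ (2012). His reported scores are $0.38$ and $0.49$, and his Wald ratio is about $-0.27$. Table \ref{Tab} evaluates our formulas at $s=-0.27$ and at his middle value $b=0.5$. It is a calibration and involves no new estimation.

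\begin{table}[ht]
\centering
\caption{The limit for $b=0.5$, $s=-0.27$ and $\bar s=0.27$}\label{Tab}
\begin{tabular}{ccccc}
\toprule
$\alpha$ & Indistinguishable effects & $W_0(s)$ & Binary instrument, $\bar w$ & \eqref{C} holds for $v^*$ in\\
\midrule
0.01 & $-0.322,\ -0.218$ & 0.105 & 0.114 & $[0.06,0.84]$\\
0.05 & $-0.391,\ -0.149$ & 0.243 & 0.288 & $[0.13,0.63]$\\
0.10 & $-0.449,\ -0.091$ & 0.358 & 0.444 & $[0.18,0.46]$\\
\bottomrule
\end{tabular}
\end{table}

Take $v^*=0.44$, between the two reported scores, and ten percent of misreporting. No instrument is guaranteed to distinguish a reduction in food insecurity of about 9 percentage points from one of about 45 points. The fourth column shows that two well-placed instrument values already come close to this limit.

\section{Conclusions}\label{S5}

We found the exact worst-case resolution of a Lipschitz $MTE$ under misreporting, for points well inside the range of the instrument and effects that satisfy \eqref{C}. Discreteness and misreporting contribute separate terms to its square. Under the conditions of Corollary \ref{Cor}, no method improves on the worst case of Acerenza's bounds by more than $2b\alpha$. When \eqref{C} fails, Theorem \ref{T1} remains an upper bound, but we do not claim that it is attained. We have not determined the exact limit for extrapolation beyond the range of the instrument.

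\appendix
\section{The square root away from the worst case}

The structures of Theorem \ref{T2} use the whole Lipschitz constant. Here we start instead from data generated without misreporting and with a smaller constant, and we ask what a sensitivity analysis in $\alpha$ must report. The appendix uses the original units.

Let the outcome be binary, with responses $m_0,m_1$ that are $b_0$-Lipschitz for some $b_0<b$. Suppose the responses, the thresholds and $v^*$ all lie in $[\kappa,1-\kappa]$, where $\kappa>0$. Let $t=\tau(v^*)\ge\kappa$ and fix $b_1\in(0,b-b_0)$. Below, $\alpha$ is small, and all implied constants depend only on $b,b_0,b_1$ and $\kappa$. Put
\[
\rho=\sqrt{\alpha t/b_1},\qquad a(y)=\frac{b_1}{t}\max\{\rho-|y-v^*|,0\},\qquad x(y)=\alpha+\int_0^y(1-2a).
\]
Then $\int a=\alpha$ and $a<1/2$. The function $x$ increases from $\alpha$ to $1-\alpha$, with $x'\le1$, $x(v^*)=v^*$ and $|x(y)-y|\le\alpha$. Define new responses and thresholds by
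\[
n_d(y)=(1-a(y))\,m_d(x(y))+a(y)\,m_{1-d}(x(y)),\qquad y_k=x^{-1}(p_k).
\]
The responses lie in $[\kappa,1-\kappa]$. On the support of $a$ we have $|\tau(x(y))|\le t+2b_0\rho$. So almost everywhere
\[
|n_d'|\le b_0+|a'|\,|\tau\circ x|\le b_0+b_1+O(\sqrt\alpha).
\]

By \eqref{obs}, the new functions $(q,\mu,\nu)$ have derivative
\[
(1-2a(y))\,\big(1,\ \tau(x(y)),\ (m_0+m_1)(x(y))\big).
\]
This is also the derivative in $y$ of the original functions evaluated at $x(y)$. The two triples therefore differ by a constant vector, which we evaluate at $y=0$. Its first coordinate is zero. The other two are $O(\alpha)$, because $\int|n_0-m_0|\le(b_0+1)\alpha$ and $\int a=\alpha$.

To remove this difference, fix a Lipschitz function $\varphi$ supported in $[0,\kappa/2]$ with integral one. Add $\gamma_1\varphi(y)$ to $n_1(y)$ and $\gamma_0\varphi(1-y)$ to $n_0(y)$. For small $\alpha$, the thresholds and the support of $a$ lie in $(\kappa/2,1-\kappa/2)$. The addition thus changes $(\mu,\nu)$ by $(\gamma_1+\gamma_0,\gamma_1-\gamma_0)$ at every threshold, and suitable $\gamma_0,\gamma_1=O(\alpha)$ make the observed distributions equal. For small $\alpha$ the corrected responses are $b$-Lipschitz and lie in $[0,1]$. Their difference at $v^*$ is
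\[
(1-2a(v^*))\,t=t-2\sqrt{b_1\alpha t}.
\]
The original structure also satisfies Assumption \ref{A3}, and negative effects are symmetric. This proves the following.

\begin{proposition}\label{P1}
Let the data be generated without misreporting, with a binary outcome and $b_0$-Lipschitz responses, where $b_0<b$. Suppose the responses, the thresholds and $v^*$ lie in $[\kappa,1-\kappa]$, and $|\tau(v^*)|\ge\kappa>0$. For each $b_1\in(0,b-b_0)$ there is $\alpha_0=\alpha_0(b,b_0,b_1,\kappa)>0$ such that, for $\alpha\le\alpha_0$ and any number of instrument values,
\[
\operatorname{diam}\Theta\ge2\sqrt{b_1\alpha\,|\tau(v^*)|}.
\]
\end{proposition}

\section{Bounds on average effects}

Acerenza bounds average effects by integrating his pointwise bounds. This step leaves much more room for improvement.

Let the outcome be binary and the gaps in the reported scores be at most $h$. Take two structures that generate the data, with thresholds $x_k$ and $y_k$. Let $\mu_+(p)$ and $\mu_-(p)$ be their mean outcomes at threshold $p$, and put $F=\mu_+-\mu_-$. We have $\mu_+(x_k)=\mu_-(y_k)$ and $|\mu_-'|=|\tau_-|\le1$. By \eqref{mono}, $|x_k-y_k|\le2\alpha$, so $|F(x_k)|\le2\alpha$.

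The derivative $F'=\tau_+-\tau_-$ is $4b$-Lipschitz, and $x_{k+1}-x_k\le h+2\alpha$. The error bound for linear interpolation therefore gives $|F|\le2\alpha+b(h+2\alpha)^2/2$ on $[x_0,x_K]$. This interval contains $[q_0+\alpha,q_K-\alpha]$. Since $\int_u^{u'}(\tau_+-\tau_-)=F(u')-F(u)$, we obtain the last result.

\begin{proposition}\label{P2}
Let Assumptions \ref{A1}--\ref{A3} hold with binary potential outcomes and $q_{k+1}-q_k\le h$ for all $k$. If $q_0+\alpha\le u<u'\le q_K-\alpha$, the identified set for $\int_u^{u'}MTE(v)\,dv$ has diameter at most $4\alpha+b(h+2\alpha)^2$.
\end{proposition}

For example, take $m_0=1/4$, $m_1=3/4$, no misreporting, and thresholds running from $1/4$ to $3/4$ with gaps of at most $\sqrt\alpha$. By Proposition \ref{P2}, the average effect over $[1/3,2/3]$ is determined up to $O(\alpha)$. By Proposition \ref{P1}, integrating any valid pointwise bounds, even sharp ones, gives an interval of length at least a constant times $\sqrt\alpha$. The ratio is unbounded as $\alpha\to0$.

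\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acerenza, S. (2024). Partial identification of marginal treatment effects with discrete instruments and misreported treatment. \textit{Oxford Bulletin of Economics and Statistics} 86. arXiv:2110.06285.

Ban, K., D. K\'edagni and S. Acerenza (2026). Local average and marginal treatment effects with a misclassified treatment. arXiv:2105.00358, version of June 2026.

Brinch, C., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. \textit{Journal of Political Economy} 125.

Donoho, D. (1994). Statistical estimation and optimal recovery. \textit{Annals of Statistics} 22.

Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \textit{Econometrica} 73.

Kim, W., K. Kwon, S. Kwon and S. Lee (2018). The identification power of smoothness assumptions in models with counterfactual outcomes. \textit{Quantitative Economics} 9.

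Kreider, B., J. Pepper, C. Gundersen and D. Jolliffe (2012). Identifying the effects of SNAP (food stamps) on child health outcomes when participation is endogenous and misreported. \textit{Journal of the American Statistical Association} 107.

Liu, H. and C. Gao (2018). Density estimation with contaminated data: minimax rates and theory of adaptation. arXiv:1712.07801.

Marx, P. (2024). Sharp bounds in the latent index selection model. \textit{Journal of Econometrics} 238. arXiv:2012.02390.

Micchelli, C. and T. Rivlin (1977). A survey of optimal recovery. In \textit{Optimal Estimation in Approximation Theory}. Plenum.

Mogstad, M., A. Santos and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. \textit{Econometrica} 86.

Possebom, V. (2021). Crime and mismeasured punishment: marginal treatment effect with misclassification. Working paper.

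Tommasi, D. and L. Zhang (2024). Bounding program benefits when participation is misreported. \textit{Journal of Econometrics} 238.

Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. \textit{Quantitative Economics} 9. arXiv:1511.04162.

\endgroup
\end{document}
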